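# Certified Adversarial Robustness of All Smoothing Measures on a Convex Support Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed classifier is robust when its smoothing measure stays close in total variation to its translates. Kou, Zheng and Wang (2022) used this to treat bounded support sets, and proved a curse of dimension for the uniform measure on an $l_p$ ball. We determine the smallest total variation radius $\Xi(\epsilon)$ over **all** measures on an **arbitrary** convex body $K$, against an **arbitrary** perturbation set $\epsilon B$. Let $\kappa$ be the least worst-case shadow-to-volume ratio of a convex subset of $K$, and put $s=\epsilon\kappa$. In every dimension,

$$\tfrac14\min\{1,s\}\le\Xi(\epsilon)\le\min\{1,s\},\qquad 0\le s-\Xi(\epsilon)\le4s^2\ln(e/s)\quad(s<1).$$

The uniform measure on one convex subset of $K$ achieves the upper bound for all $\epsilon$. For an $l_p$ ball of radius $r$ and an $l_q$ adversary, the best certified radius at a fixed margin has order $rd^{-1/p-(1/2-1/q)_+}$. The uniform measure on the whole ball falls short of this by a factor of exact order $\min\{p,d\}^{\min\{1-1/q,\,1/2\}}$.

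## 1. Introduction

Small changes to an input can alter the prediction of a neural network, which has created a demand for classifiers with provable guarantees. Randomized smoothing provides them for any architecture by averaging a base classifier over noise (Lecuyer et al., 2019; Cohen et al., 2019). The strength of the guarantee depends on the choice of noise.

Noise with bounded support is not absolutely continuous with respect to its translates. To handle it, Kou et al. (2022) adapted the framework of Dvijotham et al. (2020). Their final certificate depends on one number, the total variation (TV) radius of the noise. They computed this radius for uniform measures on the Euclidean ball and the cube. Their general result, Theorem 4.6 there, concerns the uniform measure on an $l_p$ ball of radius $r$. For large $d$, it gives a lower bound of order $\min\{1,\epsilon d^{1/p}/r\}$.

That bound covers one measure on each ball, does not depend on the adversary's norm, and has no matching upper bound. We remove all three restrictions. Our contributions are as follows.

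- We determine the optimal TV radius for every convex support set and every adversary (Theorem 4.1). The answer is always correct within a factor 4. Its leading term is exact, and its remainder is dimension-free and optimal up to a logarithm.
- We show that uniform measures on convex sets lose nothing to first order. Every density on $K$ can be replaced by such a measure, inside $K$, whose variation is no larger in any direction (Corollary 4.4).
- For all $p,q,d$ we find the order of the TV radius, both for the best measure on the $l_p$ ball and for the uniform one (Theorems 4.5 and 4.6).
- We extend the hardness result to every certificate based on the margin alone, and to input-dependent noise (Theorem 4.7).

## 2. Related Works

**Curse of Dimensionality.** Kumar et al. (2020) bound the certified radius of uniform measures on $l_1$ and $l_\infty$ balls. Blum et al. (2020) bound from below the second moment of any noise that resists an $l_q$ adversary with $q\ge2$. Yang et al. (2020) use cotype to prove hardness for general smoothing schemes. The bounds for general noise concern its magnitude, and do not determine what a given support set allows.

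**Optimal Noise.** Yang et al. (2020) show that Wulff crystals are optimal at fixed volume, for infinitesimal perturbations by sufficiently symmetric adversaries. In differential privacy, Geng and Viswanath (2013) show that uniform noise is asymptotically optimal for $l_1$ sensitivity under $l_1$ and squared $l_2$ costs.

**Convex Geometry.** Guo et al. (2026) relate the least directional variation of a density on a convex set to anisotropic Cheeger constants. Ercan (2026) finds its limit on the cube and studies finite overlaps. For a single perimeter functional, convexity of Cheeger sets is known through PDE methods (Caselles et al., 2008; Alter and Caselles, 2009). Zhang (1999) convexifies a set while controlling its projections, but without a containment constraint. Naor (2024) uses shadows of convex subsets, including rounded $l_p$ balls, to construct random partitions.

## 3. Problem Setting

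The support set $K\subset\mathbb R^d$ is a convex body, meaning a compact convex set with nonempty interior. The adversary adds a vector from $\epsilon B$, where $B$ is any compact set spanning $\mathbb R^d$. The $l_q$ adversary has $B=B_q(O,1)$, and sparse or finite perturbation sets are also allowed.

Let $\mathcal P(K)$ be the Borel probability measures on $K$, and let $x+\mu$ be the translate of $\mu$ by $x$. A specification is a Borel function $\phi:\mathbb R^d\to[-1,1]$, such as a possibly randomized binary classifier. Its margin at $x$ is $\mathbb E_{X\sim x+\mu}[\phi(X)]$. It is robust at $x$ if its margin is nonnegative throughout $x+\epsilon B$.

**Definition 1 (TV radius).** Set

$$\xi_\mu(\epsilon)=\sup_{z\in\epsilon B}TV(\mu,z+\mu),\qquad \Xi(\epsilon)=\inf_{\mu\in\mathcal P(K)}\xi_\mu(\epsilon).$$

A perturbation changes the margin by at most $2\xi_\mu(\epsilon)$. This gives the certificate of Kou et al.:

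$$\mathbb E_{X\sim x+\mu}[\phi(X)]-2\xi_\mu(\epsilon)\ge0.\tag{1}$$

**Definition 2 (shadow ratio).** Let $\Pi_z$ be the orthogonal projection onto $z^\perp$. For a convex body $C$, put $S_0(C)=0$ and

$$S_z(C)=\frac{\|z\|_2\operatorname{Vol}_{d-1}(\Pi_zC)}{\operatorname{Vol}_d(C)},\qquad \kappa=\kappa(K,B)=\min_{\substack{C\subseteq K\\ \text{convex body}}}\ \max_{z\in B}S_z(C).$$

By Lemma B.2 the minimum is positive and attained. We fix a minimizer $C^*$ and write $\mathcal U(C)$ for the uniform measure on $C$.

## 4. Certification Procedures

We first treat general measures, then specialize to $l_p$ balls, and finally convert TV radii into certified radii. The proofs are in the appendices.

### 4.1. General Probability Measures

**Theorem 4.1 (main theorem).** *For every $d$, $K$, $B$ and $\epsilon>0$, with $s=\epsilon\kappa(K,B)$,*

$$\frac{s}{(1+\sqrt s)^2}\ \le\ \Xi(\epsilon)\ \le\ \xi_{\mathcal U(C^*)}(\epsilon)\ \le\ \min\{1,s\}.\tag{2}$$

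*If $s<1$, then also*

$$\Xi(\epsilon)\ge s-4s^2\ln(e/s).\tag{3}$$

The left side of (2) is at least $\frac14\min\{1,s\}$, and tends to 1 as $s\to\infty$. The lower bounds cover discrete and singular measures, and measures chosen separately for each $\epsilon$.

The remainder in (3) cannot be made $o(s^2)$. Take $K=[0,1]$, $B=\{\pm1\}$ and $\epsilon=1/n$, so that $\kappa=1$. The uniform measure on $\{0,1/n,\dots,1\}$ then has TV radius $s/(1+s)\le s-s^2/2$.

The proof extends shadows from sets to measures. For $z\ne0$, define

$$N_z(\nu)=\sup\Big\{\int g\,d\nu:\ g\ge0\text{ Borel},\ \int_{\mathbb R}g(x+\tau z)\,d\tau\le1\text{ for all }x\Big\}.$$

The first step passes from a measure to a convex set with no loss.

**Theorem 4.2 (convexification).** *If $\nu\in\mathcal P(K)$ has a bounded density, then*

$$\kappa(K,B)\le\sup_{z\in B\setminus\{0\}}N_z(\nu).$$

A measure with small TV radius can have $N_z=\infty$, as the discrete example shows. The second step repairs this by convolution.

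**Theorem 4.3 (regularization).** *Let $C$ be a convex body. Let $X\sim\mu$ and $Y_1,\dots,Y_n\sim\mathcal U(C)$ be independent, with $n\ge1$. For $t>0$ and $z\neq0$, the law $\rho$ of $X+t\sum_iY_i$ satisfies*

$$N_z(\rho)\le TV(\mu,z+\mu)\Big(1+2\Big(\frac{S_z(C)}{2t}\Big)^n\Big).$$

We apply this with $C=C^*$, the unknown optimizer itself. Since $C^*\subseteq K$, the convolution enlarges the support only to $(1+nt)K$, whatever the dimension. Theorem 4.2 then gives an inequality with $\kappa$ on both sides, from which Theorem 4.1 follows.

**Corollary 4.4.** *Let $f$ be a probability density of bounded variation on $\mathbb R^d$ that vanishes outside $K$. There is a convex body $C\subseteq K$ such that*

$$S_z(C)\le\tfrac12|D_zf|(\mathbb R^d)\quad\text{for all }z\in\mathbb R^d.$$

Here $|D_zf|(\mathbb R^d)$ is the total mass of the directional derivative. For the density of $\mathcal U(C)$ it equals $2S_z(C)$, so the replacement increases no directional variation.

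### 4.2. Probability Measures on $l_p$ Balls

For $1\le p,q\le\infty$, put

$$\beta=\frac1p+\Big(\frac12-\frac1q\Big)_+,\qquad\gamma=\min\Big\{1-\frac1q,\ \frac12\Big\}.$$

**Theorem 4.5 (the best measure).** *Suppose $K$ and $B$ are invariant under sign changes of coordinates, and let*

$$M=\inf_{a\in K\cap(0,\infty)^d}\ \max_{z\in B}\Big(\sum_i\frac{z_i^2}{a_i^2}\Big)^{1/2}.$$

*Then $M/(4\sqrt2)\le\kappa\le\pi M/2$. In particular, for $K=B_p(O,r)$ and the $l_q$ adversary,*

$$\frac1{12}\min\Big\{1,\frac{\epsilon d^\beta}r\Big\}\le\Xi(\epsilon)\le\frac\pi2\cdot\frac{\epsilon d^\beta}r.$$

*The last upper bound holds for the explicit density $\prod_ia^{-1}\cos^2(\pi x_i/2a)$ on $[-a,a]^d$, where $a=rd^{-1/p}$.*

The optimal order can therefore be certified by a closed formula.

**Theorem 4.6 (the uniform measure).** *For $\mu=\mathcal U(B_p(O,r))$ and the $l_q$ adversary,*

$$\xi_\mu(\epsilon)\asymp\min\Big\{1,\ \min\{p,d\}^{\gamma}\,\frac{\epsilon d^\beta}r\Big\},$$

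*with absolute constants independent of $p,q,d,r,\epsilon$.*

The two theorems separate the causes of the curse of dimension. The factor $d^\beta$ is forced by the support set. The factor $\min\{p,d\}^\gamma$ comes from using the whole ball, and disappears when the ball is replaced by $C^*$.

### 4.3. Verifying Robust Certification

For $0<m<1$, let $R_{TV}(m)$ be the supremum of the $\epsilon$ for which some $\mu\in\mathcal P(K)$ satisfies (1) at margin $m$. Let $R(m)$ be the supremum of the $\epsilon$ for which some $\mu\in\mathcal P(K)$ makes every specification robust wherever its margin is at least $m$. No sound certificate based on the margin alone, including the Neyman–Pearson certificate, can exceed $R(m)$.

**Theorem 4.7.** *For all $K$, $B$ and $0<m<1$,*

$$\frac m{2\kappa}\le R_{TV}(m)\le\frac m{2\kappa\,(1-\sqrt{m/2})^2},\qquad \frac m{2\kappa}\le R(m)\le\frac m{\kappa\,(1-\sqrt m)^2}.$$

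*The measure $\mathcal U(C^*)$ achieves the lower bounds. The upper bounds remain valid if each $x\in\mathbb R^d$ is smoothed by $x+\mu_x$, where $x\mapsto\mu_x\in\mathcal P(K)$ is any measurable family.*

Thus, for certificate (1), no measure beats $\mathcal U(C^*)$ by a factor of 12, and the possible factor tends to 1 as $m\to0$.

### 4.4. Relationship with Previous Work

*Table 1. Order of the radius certified by (1), in units of $mr$. The third column uses Theorem 4.6 of Kou et al. for finite $p$ and their Theorem 4.5 for the cube.*

| Support | Adversary | Kou et al., upper bound for uniform | Uniform, exact order | Best measure, exact order |
|---|---|---|---|---|
| $l_1$ | $l_\infty$ | $d^{-1}$ | $d^{-3/2}$ | $d^{-3/2}$ |
| $l_p$, $p\le d$ | $l_2$ | $d^{-1/p}$ | $p^{-1/2}d^{-1/p}$ | $d^{-1/p}$ |
| $l_p$, $p\le d$ | $l_\infty$ | $d^{-1/p}$ | $p^{-1/2}d^{-1/p-1/2}$ | $d^{-1/p-1/2}$ |
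| $l_\infty$ | $l_2$ | $d^{-1/2}$ | $d^{-1/2}$ | $1$ |
| $l_\infty$ | $l_\infty$ | $d^{-1}$ | $d^{-1}$ | $d^{-1/2}$ |

For $q\ge2$, Blum et al. (2020) show that TV radius $\xi$ forces

$$\mathbb E\|X\|_2^2\ge\frac{\epsilon^2d^{2-2/q}(1-\xi)}{800\,\xi^2}.$$

When $p,q\ge2$, this already gives the order of the hardness bound in Theorem 4.5. When $p<2$, it misses a factor $d^{1/p-1/2}$. Theorem 4.1 is tight for every pair $(K,B)$ and identifies the leading constant.

Unlike the Wulff crystal theorem of Yang et al. (2020), Theorem 4.1 prescribes the support set, needs no symmetry, and applies to finite perturbations.

Corollary 4.4 is close to the convexity theorems for Cheeger sets cited above, but handles all directions at once, and its proof uses no PDE. It identifies $2\kappa$ with the least worst-case directional variation studied by Guo et al. (2026) and Ercan (2026). Theorem 4.1 shows that this infinitesimal quantity governs the finite shifts of every measure, uniformly in the dimension.

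## 5. Conclusion

The best TV radius on a convex support set is governed by the shadows of its convex subsets, and one uniform measure is nearly optimal at every perturbation size. The results are theoretical, and we report no experiments. We give no efficient construction of $C^*$ for general $K$, and our two bounds on $R(m)$ separate as $m\to1$. We also leave open whether the logarithm in (3) is needed.

## A. Notation

We write $|C|$ and $|\Pi_zC|$ for volumes in dimensions $d$ and $d-1$. A point has zero-dimensional volume 1. For $z\ne0$ we use coordinates $x=y+\tau z$ with $y\in z^\perp$, so that $dx=\|z\|_2\,d\tau\,dy$.

We use $TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## B. Shadows of Convex Bodies

Cauchy's projection formula states that

$$S_z(C)=\frac1{2|C|}\int_{\partial C}|\langle z,\mathbf n\rangle|\,d\mathcal H^{d-1},\tag{4}$$

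where $\mathbf n$ is the outer unit normal. In particular, $z\mapsto S_z(C)$ is a norm. The next lemma is classical; see Schmuckenschläger (1992).

**Lemma B.1.** *Let $z\ne0$ and $Y\sim\mathcal U(C)$, and let $\ell$ be the length of $\{\tau:Y+\tau z\in C\}$. Then $\mathbb E[1/\ell]=S_z(C)$ and*

$$1-e^{-S_z(C)}\le TV(\mathcal U(C),z+\mathcal U(C))\le S_z(C).$$

*Proof.* The projection $\Pi_zY$ has density $\|z\|_2\,\ell/|C|$ on $\Pi_zC$, which gives the identity. Given this projection, $Y$ is uniform on its chord. Hence, for $t\ge0$,

$$g(t):=\frac{|C\cap(C+tz)|}{|C|}=1-\mathbb E\min\{1,t/\ell\}.$$

The TV distance is $1-g(1)\le\mathbb E[1/\ell]$. By Brunn–Minkowski, $g$ is log-concave. By monotone convergence, $g'(0^+)=-S_z(C)$. Since $g(0)=1$, it follows that $g(1)\le e^{-S_z(C)}$. □

**Lemma B.2.** *The minimum defining $\kappa$ is positive and attained.*

*Proof.* Lemma B.1 gives $S_z(C)\ge\|z\|_2/\operatorname{diam}K$, which proves positivity.

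Take a minimizing sequence $C_j$. Since $B$ spans $\mathbb R^d$ and $z\mapsto S_z(C_j)$ is a norm, there is a constant $c$ with $S_{e_i}(C_j)\le c$ for all $i,j$. The Loomis–Whitney inequality gives

$$|C_j|^{d-1}\le\prod_i|\Pi_{e_i}C_j|\le c^d|C_j|^d,$$

so $|C_j|\ge c^{-d}$. By Blaschke selection, a subsequence converges in the Hausdorff metric. Volumes and projection volumes of compact convex sets are continuous in this metric. The limit is therefore a convex body in $K$ that attains the minimum. □

## C. Proof of Theorem 4.2

Let $\Omega$ be the interior of $K$. We cut a cap of area 1 from the graph of a concave function on every line parallel to $z$. On each line this is a step of the one-dimensional total variation flow.

Let $v:\Omega\to\mathbb R$ be concave and integrable. It is continuous and bounded above. For $y\in\Pi_z\Omega$ and $h\in\mathbb R$, put

$$A(y,h)=\int_{\{\tau:\,y+\tau z\in\Omega\}}\big(v(y+\tau z)-h\big)_+\,d\tau.$$

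As a function of $h$, this is finite, continuous, and strictly decreasing where positive. It vanishes for large $h$ and tends to infinity as $h\to-\infty$. So there is a unique $h(y)$ with $A(y,h(y))=1$. Define

$$T_zv(y+\tau z)=\min\{v(y+\tau z),\,h(y)\}.$$

**Lemma C.1.** *The following statements hold.*

1. *The set $\{A>0\}$ is convex, and $\sqrt A$ is concave on it.*
2. *The function $T_zv$ is concave and integrable.*
3. *If $\nu\in\mathcal P(K)$ has a bounded density, then $\int T_zv\,d\nu\ge\int v\,d\nu-N_z(\nu)$.*
4. *With $C=\{v>0\}$,*

$$\int_\Omega v_+\,dx-\int_\Omega(T_zv)_+\,dx=\|z\|_2\int_{\Pi_zC}\min\{1,A(y,0)\}\,dy.$$

*Proof.* The set

$$\{(y,h,\tau,\sigma):\ y+\tau z\in\Omega,\ h<\sigma<v(y+\tau z)\}$$

is open and convex in $z^\perp\times\mathbb R^3$. Its planar section at $(y,h)$ has area $A(y,h)$. The planar Brunn–Minkowski inequality gives part 1.

It follows that $\{A\ge1\}=\{(y,h):h\le h(y)\}$ is convex. Hence $h(\cdot)$ is concave, and so is $T_zv$.

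Extend $g=v-T_zv\ge0$ by zero outside $\Omega$. Then $\int g(x+\tau z)\,d\tau$ equals 1 if the line meets $\Omega$, and 0 otherwise. Thus $g$ is integrable and $\int g\,d\nu\le N_z(\nu)$. This proves parts 2 and 3.

For part 4, fix a line. If $A(y,0)\ge1$, then $h(y)\ge0$ and the positive part loses area 1. Otherwise $h(y)<0$, and the positive part loses its whole area $A(y,0)$. Finally, $A(y,0)>0$ exactly when $y\in\Pi_zC$. □

*Proof of Theorem 4.2.* Let the density of $\nu$ be at most $D$, and let $\lambda=\sup_{z\in B\setminus\{0\}}N_z(\nu)$. Suppose for contradiction that $\lambda<\lambda'<\kappa$ for some $\lambda'$.

Put $P=\sup_{z\in B\setminus\{0\}}\|z\|_2|\Pi_zK|<\infty$, and choose $a>1$ so large that

$$(1-a^{-1/2})^{d-1}\kappa\ge\lambda'.$$

Call $u:\Omega\to\mathbb R$ *admissible* if it is concave and integrable and $\int u\,d\nu>aDP$. Large constants are admissible. We claim that every admissible $u$ has an admissible successor $u'$ with

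$$\int u'\,d\nu\ge\int u\,d\nu+(\lambda'-\lambda),\qquad\int u'_+\,dx\le\int u_+\,dx.\tag{5}$$

Set $v=u+\lambda'$ and $C=\{v>0\}$. The set $C$ is nonempty, open and convex, and its closure is a convex body in $K$. By the definition of $\kappa$, some nonzero $z\in B$ satisfies

$$\|z\|_2|\Pi_zC|\ge\kappa|C|.$$

Take $u'=T_zv$. Parts 2 and 3 of Lemma C.1 give the first inequality in (5) and the admissibility of $u'$.

For the second inequality, note that

$$\|z\|_2\int_{\Pi_zC}A(y,0)\,dy=\int v_+\,dx\ge\frac1D\int v\,d\nu>aP.$$

So $A(y_0,0)\ge a$ for some $y_0\in\Pi_zC$. By concavity of $\sqrt A$, we have $A(\cdot,0)\ge1$ on the set $a^{-1/2}y_0+(1-a^{-1/2})\Pi_zC$. Part 4 now gives

$$\int v_+\,dx-\int u'_+\,dx\ \ge\ (1-a^{-1/2})^{d-1}\|z\|_2|\Pi_zC|\ \ge\ \lambda'|C|.$$

On the other hand, $v_+\le u_++\lambda'\mathbf 1_C$, so $\int v_+\,dx\le\int u_+\,dx+\lambda'|C|$. This proves (5).

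Iterating from a large constant $u_0$ produces functions $u_j$ with $\int u_j\,d\nu\to\infty$. But

$$\int u_j\,d\nu\le D\int(u_j)_+\,dx\le D\int(u_0)_+\,dx$$

for every $j$, a contradiction. □

## D. Proof of Theorem 4.3

Gaining regularity by convolving mixtures of uniform distributions is an idea used by Bobkov et al. (2012). The telescoping step below is a functional form of an interval estimate of Blum et al. (2020).

Condition on $\Pi_zY_1,\dots,\Pi_zY_n$, and let $\ell_i$ be the chord lengths from Lemma B.1. Conditionally,

$$t\sum_iY_i=b+Tz,\qquad T=\sum_iL_iU_i,\qquad L_i=t\ell_i,$$

where $b$ is a fixed vector and the $U_i$ are independent and uniform on $[0,1]$.

Let $\theta_i$ be the fractional part of $L_i$. On $\mathbb R/\mathbb Z$, the variable $L_iU_i$ has density $1+w_i$, where

$$w_i=\frac{\mathbf 1_{[0,\theta_i)}-\theta_i}{L_i},\qquad\int w_i=0,\qquad\|w_i\|_\infty\le\frac1{L_i},\qquad\|w_i\|_1=\frac{2\theta_i(1-\theta_i)}{L_i}\le\frac1{2L_i}.$$

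Since each $w_i$ has mean zero, $T\bmod1$ has density $1+w_1*\cdots*w_n$. Bound one factor in $L^\infty$ and the others in $L^1$. The density $\varphi$ of $T$ then satisfies, almost everywhere,

$$\sum_{j\in\mathbb Z}\varphi(\tau+j)\le\Theta:=1+2\prod_{i=1}^n\frac1{2t\ell_i}.$$

Let $g$ be a test function in the definition of $N_z$, and put $\bar g(x)=\int g(x+b+\tau z)\varphi(\tau)\,d\tau$. For every $x$, Tonelli's theorem gives

$$G(x):=\sum_{j\ge0}\bar g(x-jz)=\int g(x+b+\tau z)\sum_{j\ge0}\varphi(\tau+j)\,d\tau\in[0,\Theta].$$

Since $\bar g(x)=G(x)-G(x-z)$,

$$\int\bar g\,d\mu=\int G\,d\mu-\int G\,d(-z+\mu)\le\Theta\cdot TV(\mu,z+\mu).$$

The left side is the conditional expectation of $g(X+t\sum_iY_i)$. By independence and Lemma B.1, $\mathbb E\Theta=1+2(S_z(C)/2t)^n$. Taking expectations and then the supremum over $g$ proves the theorem. □

## E. Proof of Theorem 4.1 and Corollary 4.4

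The upper bounds in (2) follow from Lemma B.1, because $S_z(C^*)\le s$ on $\epsilon B$.

For the lower bounds, fix $\mu\in\mathcal P(K)$. Take independent $X\sim\mu$ and $Y_1,\dots,Y_n\sim\mathcal U(C^*)$. Let $\rho$ be the law of $X+t\sum_iY_i$, and let $\nu$ be the law of

$$\frac{X+t\sum_iY_i}{1+nt}.$$

By convexity, $\nu\in\mathcal P(K)$. It has a bounded density because $Y_1$ does.

If $g$ has line integrals at most 1, then $g(\cdot/(1+nt))$ has line integrals at most $1+nt$. Hence $N_z(\nu)\le(1+nt)N_z(\rho)$. Apply Theorem 4.2 to $\epsilon B$, for which $\kappa(K,\epsilon B)=s$, and then Theorem 4.3. For all $n\ge1$ and $t>0$,

$$s\le\xi_\mu(\epsilon)\,(1+nt)\Big(1+2\Big(\frac s{2t}\Big)^n\Big).\tag{6}$$

With $n=1$ and $t=\sqrt s$, this reads $s\le\xi_\mu(\epsilon)(1+\sqrt s)^2$, which proves (2).

For $s<1$, take $n=\lceil\ln(1/s)\rceil$ and $t=es/2$. Then $n\le\ln(e/s)$ and $(s/2t)^n=e^{-n}\le s$. Using $\frac1{(1+a)(1+b)}\ge1-a-b$ for $a,b\ge0$, inequality (6) gives

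$$\xi_\mu(\epsilon)\ge s\Big(1-\frac e2s\ln\frac es-2s\Big)\ge s-4s^2\ln\frac es.$$

This proves (3). □

For Corollary 4.4, let $B$ be the unit ball of $V(z)=\frac12|D_zf|(\mathbb R^d)$. This seminorm is a norm, because a compactly supported density cannot be constant along a direction. The standard estimate $\|f(\cdot+z)-f\|_1\le|D_zf|(\mathbb R^d)$ gives $\Xi(\epsilon)\le\epsilon$. By (2), $\kappa\le(1+\sqrt{\epsilon\kappa})^2$, and letting $\epsilon\to0$ gives $\kappa\le1$. By homogeneity, $S_z(C^*)\le V(z)$ for all $z$. □

## F. Proof of Theorem 4.5

**Upper bound.** For $a\in K\cap(0,\infty)^d$, the box $\prod_i[-a_i,a_i]$ lies in $K$. On this box take

$$f(x)=\prod_ia_i^{-1}\cos^2(\pi x_i/2a_i).$$

This density and the estimate below appear in Guo et al. (2026), who take the density from Smirnov and Vershynin. Under $f$, the variables $\partial_i\ln f$ are independent and centered, with variances $\pi^2/a_i^2$. By Cauchy–Schwarz,

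$$\frac12\|f(\cdot+z)-f\|_1\le\frac12\int|\partial_zf|\le\frac\pi2\Big(\sum_i\frac{z_i^2}{a_i^2}\Big)^{1/2}.\tag{7}$$

Corollary 4.4 gives $\kappa\le\pi M/2$.

**Lower bound.** Let $C\subseteq K$ be a convex body, let $Y\sim\mathcal U(C)$, and put $a_i=\mathbb E|Y_i|$. Sign invariance and convexity give $a\in K$.

Each section of $C$ orthogonal to $e_i$ has volume at most $|\Pi_{e_i}C|$. So the density of $Y_i$ is at most $S_{e_i}(C)$, and

$$a_i\ge\int_0^\infty\big(1-2\tau S_{e_i}(C)\big)_+\,d\tau=\frac1{4S_{e_i}(C)}.$$

For independent uniform signs $\sigma_i$, Khinchin's inequality states that $\mathbb E|\sum_i\sigma_ic_i|\ge\|c\|_2/\sqrt2$ (Szarek, 1976). Fix $z\in B$ and average (4) over the sign changes of $z$. Khinchin's inequality and then Minkowski's integral inequality give

$$\max_{z'\in B}S_{z'}(C)\ge\frac1{\sqrt2}\Big(\sum_iz_i^2S_{e_i}(C)^2\Big)^{1/2}\ge\frac1{4\sqrt2}\Big(\sum_i\frac{z_i^2}{a_i^2}\Big)^{1/2}.$$

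Maximizing over $z$ and minimizing over $C$ gives $\kappa\ge M/(4\sqrt2)$.

**The $l_p$ ball.** The choice $a_i=rd^{-1/p}$ gives $M\le d^\beta/r$. Conversely, let $\|a\|_p\le r$.

- For $q\le2$, choose $z=e_i$ with $a_i\le rd^{-1/p}$.
- For $q\ge2$, choose $z=d^{-1/q}(1,\dots,1)$. The power mean inequality gives $(d^{-1}\sum_ia_i^{-2})^{-1/2}\le rd^{-1/p}$.

In both cases $(\sum_iz_i^2/a_i^2)^{1/2}\ge d^\beta/r$. Hence $M=d^\beta/r$.

The upper bound on $\Xi$ is now (7). For the lower bound, put $x=\min\{1,\epsilon M\}$ and $c=4\sqrt2$, so that $s\ge x/c$. The left side of (2) increases with $s$, so

$$\Xi(\epsilon)\ge\frac{x}{(\sqrt c+\sqrt x)^2}\ge\frac{x}{(\sqrt c+1)^2}\ge\frac x{12}.\qquad\square$$

## G. Proof of Theorem 4.6

By scaling, take $r=1$, and write $B_p=B_p(O,1)$ and $k=\min\{p,d\}$. By Lemma B.1 it suffices to prove

$$\max_{\|z\|_q\le1}S_z(B_p)\asymp k^\gamma d^\beta.\tag{8}$$

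For $p=\infty$, formula (4) gives $S_z(B_p)=\|z\|_1/2$. The maximum is $d^{1-1/q}/2$, which agrees with (8).

For $p<\infty$ we derive the projection formula of Barthe and Naor (2002). Write

$$\psi(x)=e^{-\|x\|_p^p}=\int_0^\infty\mathbf 1\{x\in h^{1/p}B_p\}\,e^{-h}\,dh.$$

Then $\int\psi=\Gamma(1+d/p)|B_p|$. Since $\psi$ is unimodal on every line,

$$\frac12\int|\partial_z\psi|=\|z\|_2\int_{z^\perp}\max_\tau\psi(y+\tau z)\,dy=\Gamma\Big(1+\frac{d-1}p\Big)\|z\|_2|\Pi_zB_p|.$$

Let $Z_i$ be independent with density proportional to $e^{-|x|^p}$, and put $G_i=p\operatorname{sgn}(Z_i)|Z_i|^{p-1}$. Dividing the two identities gives

$$S_z(B_p)=\frac{\Gamma(1+d/p)}{2\,\Gamma(1+(d-1)/p)}\,F(z),\qquad F(z)=\mathbb E\Big|\sum_iz_iG_i\Big|.$$

Wendel's (1948) inequality states that, for $x>0$ and $0<\alpha\le1$,

$$\Big(\frac x{x+\alpha}\Big)^{1-\alpha}\le\frac{\Gamma(x+\alpha)}{x^\alpha\Gamma(x)}\le1.$$

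Take $\alpha=1/p$ and $x=1+(d-1)/p$. Since $\max\{1,d/p\}\le x\le d$ and $p^{1/p}\le e^{1/e}$, the gamma ratio is $\asymp d^{1/p}$. It remains to show that

$$\max_{\|z\|_q\le1}F(z)\asymp k^\gamma d^{(1/2-1/q)_+}.$$

The $G_i$ are symmetric, and for $j\in\{1,2,4\}$,

$$\mathbb E|G_i|^j=p^{j-1}\frac{\Gamma(j-(j-1)/p)}{\Gamma(1+1/p)}\asymp p^{j-1}.$$

**Upper bound.** The first two moments give $F(z)\lesssim\|z\|_1$ and $F(z)\lesssim\sqrt p\,\|z\|_2$. Hence $F(z)\lesssim\sqrt k\,\|z\|_2$, which suffices for $q\ge2$.

For $q<2$, put $n=\lfloor k\rfloor$ and write $z=z'+z''$, where $z'$ keeps the $n$ coordinates of largest absolute value. Then $\|z'\|_1\le n^{1-1/q}$ and $\|z''\|_\infty\le n^{-1/q}$. The latter gives $\|z''\|_2\le n^{1/2-1/q}$. Therefore

$$F(z)\lesssim n^{1-1/q}+\sqrt k\,n^{1/2-1/q}\lesssim k^{1-1/q}.$$

**Lower bound.** For $W=G_1+\dots+G_n$ we have $\mathbb EW^2\asymp np$ and $\mathbb EW^4\lesssim np^3+n^2p^2$. By Hölder's inequality,

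$$\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\gtrsim\sqrt{n\min\{n,p\}}.$$

Take $z=n^{-1/q}(e_1+\dots+e_n)$. For $q\ge2$, the choice $n=d$ gives $F(z)\gtrsim\sqrt k\,d^{1/2-1/q}$. For $q<2$, the choice $n=\lfloor k\rfloor$ gives $F(z)\gtrsim k^{1-1/q}$. This proves (8). □

## H. Proof of Theorem 4.7

The lower bounds follow from (1) and $\xi_{\mathcal U(C^*)}(\epsilon)\le\epsilon\kappa$.

For the upper bounds we work with a measurable family $\mu_x$, which includes the case of a single measure. Suppose that, for some $\xi<1$,

$$TV(x+\mu_x,\ x+z+\mu_{x+z})\le\xi\quad\text{for all }x\in\mathbb R^d,\ z\in\epsilon B.\tag{9}$$

Let $\bar\mu$ and $\bar\mu'$ be the averages of $\mu_x$ over $[0,L]^d$ and over $z+[0,L]^d$. Convexity of TV gives $TV(\bar\mu,z+\bar\mu')\le\xi$. Comparing the two cubes gives $TV(\bar\mu,\bar\mu')\le\|z\|_1/L$. Hence

$$\xi_{\bar\mu}(\epsilon)\le\xi+\frac{\epsilon}{L}\max_{z\in B}\|z\|_1.$$

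Letting $L\to\infty$ shows that $\Xi(\epsilon)\le\xi$. Solving (2) for $s$ then gives

$$\epsilon\kappa\le\frac{\xi}{(1-\sqrt\xi)^2}.\tag{10}$$

The TV certificate at margin $m$ is condition (9) with $\xi=m/2$. So (10) proves the bound on $R_{TV}(m)$.

For $R(m)$, we show that robustness at margin $m$ implies (9) with $\xi=m$, as in Lemma 1.1 of Blum et al. (2020). Write $P=x+\mu_x$ and $Q=x+z+\mu_{x+z}$, and suppose $P(A)-Q(A)>m$ for some Borel set $A$. Then $P(A)>m$, so

$$\phi=\mathbf 1_A-P(A)+m$$

takes values in $[-1,1]$. It satisfies $\mathbb E_P\phi=m$ and $\mathbb E_Q\phi<0$, which contradicts robustness. Thus (10) applies with $\xi=m$. □
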